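\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\def\bS{{\bf S}}
\def\bC{{\bf C}}
\def\bU{{\bf U}}
\def\bV{{\bf V}}
\def\bv{{\bf v}}
\def\bh{{\bf h}}
\def\bG{{\bf G}}
\def\vr{{\vec r}}
\def\vs{{\vec s}}
\def\vq{{\vec q}}
\def\vp{{\vec p}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\cM{{\cal M}}
\def\cE{{\cal E}}
\def\stm#1{\medskip\noindent{\bf #1.}\ }
\def\prf{\smallskip\noindent{\it Proof.}\ }
\def\done{\hfill$\square$\medskip}

\title{Exact ice-cube and pinwheel ground states \\
of weakly anisotropic spin Hamiltonians for visual maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the macaque visual cortex, iso-orientation contours cross the borders of
ocular dominance bands steeply, and pinwheels line up along the band centers.
We obtain this layout as an exact ground state of a continuum Heisenberg model
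with Mexican hat interactions, in which the two maps are coupled only through
the length of the spin.
The results hold at zero temperature and, for the mean-field free energy, at
every fixed temperature below ordering.
Suppose that the ratio $\varrho$ of the orientation wavelength to the ocular
dominance wavelength is less than one, and that the ocular dominance
interaction is slightly the stronger.
Then the minimizer among configurations of all periods is unique up to rigid
motions.
It is an ice-cube pattern, with straight bands and exactly perpendicular
contours.
A still weaker collinear interaction, however small, creates rows of pinwheels
along the band centers, with about $8\varrho\sqrt{1-\varrho^2}$ pinwheels per
squared orientation wavelength.
For this last statement we assume that the two hats have the same unimodal
spectrum up to scale, that $\varrho\ne1/\sqrt2$, and that the collinear
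interaction acts at the orientation wavelength.
If the ocular dominance interaction is the weaker one, a sufficiently weak
collinear interaction leaves the ground state free of pinwheels.
\end{abstract}
\maketitle

Electrode recordings led Hubel and Wiesel to picture the striate cortex as an
``ice cube'', in which slabs of orientation preference (OP) cut across slabs of
ocular dominance (OD)~\cite{Hubel}.
Optical imaging later added point singularities, the pinwheels, to this
picture~\cite{Blasdel,Bonhoeffer}.
Three features stand out in the macaque~\cite{Obermayer}:
(1) OD forms parallel bands whose period exceeds that of OP,
(2) iso-orientation contours (IOCs) meet the band borders nearly at right
angles, and (3) pinwheels lie near the middle of the bands.

Whether this layout can be the optimum of a simple interaction is an old
question.
Pinwheels annihilate in many models of OP alone, and simulations show that OD
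slows the annihilation~\cite{Wolf}.
Cho and Kim~\cite{Cho} described both maps by one Heisenberg spin with Mexican
hat interactions; a normalized three-component feature vector appears earlier
in Ref.~\cite{Grossberg}.
They argued that the normalization produces the right angles and that strong OD
can stabilize pinwheels.
They left the distance-dependent anisotropic Heisenberg model as an open
problem, and went on to study its single vortices and simulated
maps~\cite{Cho2}.
Pinwheel-rich states have also been found numerically in wiring
models~\cite{Koulakov}, in models that tie orientation to cortical
direction~\cite{Lee}, and in anisotropic magnets~\cite{Wang}.
The closest analytical work is that of Reichl {\em et al.}~\cite{Reichl}.
They compared solutions of amplitude equations near the onset of pattern
formation, and found pinwheel crystals when one eye is favored.

These methods do not compare a pattern with all of its competitors.
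The Luttinger--Tisza method~\cite{LT} does so for isotropic spins, but its
bound is not attained once the OD interaction is the stronger.
Proofs of periodic order in the plane exist for certain two-phase
systems~\cite{Giuliani,Reggiani} and particle systems~\cite{Theil,Muratov}.
We know of none for the easy-axis Heisenberg model with rotation-invariant
Mexican hat interactions.

In this paper, we find the ground states of that model when the anisotropy is
weak and the OD wavelength is the longer one.
The spins may have full length, and no set of modes or periods is chosen in
advance.
The ground state is an ice-cube pattern whose orientation singularities fill
the center lines of the bands.
Under explicit conditions on the kernels, an arbitrarily weak collinear
interaction breaks these lines into pinwheels, while it creates none in the
phase without OD.
This gives a precise sense in which OD stabilizes pinwheels, and it needs no
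bias between the eyes.

We write the spin at $\vr=(x,y)$ as $\bS=(z,m)\in{\mathbb C}\times{\mathbb R}$.
Here $z=S_x+iS_y=|z|e^{2i\phi}$ encodes the preferred angle $\phi$, and
$m=S_z$ is the OD.
A pinwheel is a nondegenerate zero of $z$.
A {\em configuration} is a measurable spin field that is periodic with respect
to some lattice, of any size and shape, and $\la\cdot\ra$ is the spatial mean.
The energy per area is
\begin{equation}
H[\bS]=-\la\bar z\,(J_1*z)\ra-\lambda\la m\,(J_2*m)\ra
 -\gamma\,{\rm Re}\la\bar z\,(J_c*\bar z)\ra . \label{H}
\end{equation}
For $\gamma=0$ this is the continuum form of the model of
Refs.~\cite{Cho,Cho2}.

The kernels $J_1,J_2$ are real radial Schwartz functions with Fourier
transforms $\tilde J_j=1-\omega_j$.
We assume that $\omega_j\ge0$, that $\omega_1$ vanishes exactly on the ring
$|\vq|=a>0$ and $\omega_2$ exactly on the ring $|\vq|=b>0$, and that the second
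radial derivatives there are positive.
Thus $\Lambda=2\pi/a$ is the OP wavelength, $\varrho=b/a$ is its ratio to the
OD wavelength, and $\lambda$ is the relative strength of OD.
After normalization, the hat $(1-kr^2/\sigma^2)e^{-r^2/2\sigma^2}$ of
Ref.~\cite{Cho} qualifies for every $k>1/4$, since it gives
\begin{equation}
\omega(q)=1-(1+t)e^{-t},\qquad
t=\Big(2-\frac1{2k}\Big)\Big(\frac{q^2}{q_*^2}-1\Big),\qquad
q_*=\frac{\sqrt{4-1/k}}{\sigma}. \label{hat}
\end{equation}

The last term of Eq.~(\ref{H}) is a collinear interaction of the kind
considered in Refs.~\cite{Lee,Bressloff}.
Its kernel is a Schwartz function with
$\tilde J_c(\vq)=j_c(|\vq|)e^{4i\arg\vq}$ and $j_c$ real.
An example is $(x+iy)^4e^{-r^2/2\sigma^2}$, for which $j_c(q)>0$ when $q>0$.
The energy is invariant under {\em rigid motions}, that is, under translations
and the rotations $(z,m)(\vr)\mapsto(e^{2i\alpha}z,m)(R_{-\alpha}\vr)$.
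It is also invariant under the {\em mirror}
$(z,m)(x,y)\mapsto(\bar z,m)(x,-y)$ and under $m\mapsto-m$.
So no orientation and no eye is preferred.

At temperature $T=0$ we minimize $F=H$ subject to $|\bS|=1$.
At $T>0$ we minimize the mean-field free energy $F=H+T\la I(|\bS|)\ra$ subject
to $|\bS|<1$.
Here $I(0)=0$, and $I'$ is the inverse of the Langevin function $\coth h-1/h$.
For $0<T<T_c=2/3$ the function $TI(s)-s^2$ has a unique minimum point
$s_T\in(0,1)$, and we put $s_0=1$.
A {\em ground state} minimizes $F$ among all configurations, whatever their
periods.
We consider two regimes, each with a small parameter $\eps>0$:
\begin{align*}
&\text{(A) weak OD:} && 0<\lambda<1\ \text{fixed},\quad a,b\ \text{arbitrary},
 \quad|\gamma|\le\eps;\\
&\text{(B) strong OD:} && \lambda=1+\eps,\quad b<a,\quad|\gamma|\le\eps .
\end{align*}
Put $c=a$ in (A) and $c=\sqrt{a^2-b^2}$ in (B).

\stm{Theorem}
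{\em Fix the kernels and $0\le T<T_c$, and in regime (A) also $\lambda$.
There are $\eps_0,K>0$ with the following property.
For $0<\eps\le\eps_0$, in either regime, there is a configuration $\bC_*$ such
that every configuration $\bS$ satisfies
\begin{equation}
F[\bS]-F[\bC_*]\ \ge\ \frac{\eps}{K}\,\Big\la\,\min_{\bC\in\cM}
\int_{|\vr\,'-\vr|<1}|\bS-\bC|^2\,d\vr\,'\Big\ra , \label{main}
\end{equation}
where $\cM$ is the set of images of $\bC_*$ under rigid motions.
In particular, $\cM$ is the set of all ground states.
They have the following form.

(i) In (A), $m=0$, and $z$ depends on one coordinate and has no zeros.

(ii) In (B) with $\gamma=0$,
\begin{equation}
\bC_*=\big(f_1(b'x)\,e^{ic'y},\ f_2(b'x)\big),\qquad
(b',c')=(b,c)+O(\eps). \label{ice}
\end{equation}
The real $2\pi$-periodic functions $f_1=s_T\sin+O(\eps)$ and
$f_2=s_T\cos+O(\eps)$ have exactly the zeros of the sine and the cosine.
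Hence the OD bands are straight, the IOCs cross their borders at exactly
$90^\circ$, and $z$ vanishes exactly on their center lines.

(iii) In (B) with $\gamma\ne0$, $\bC_*=\bU(b'x,c'y)$, where $\bU$ is
$2\pi$-periodic in both variables.
The profile $\bU$ (in $C^2$) and the numbers $b',c'$ differ by $O(\gamma)$ from
those in (ii).
The crossing angles are $90^\circ+O(\gamma)$.

(iv) In (iii), assume further that $\omega_1(q)=\Omega(q/a)$ and
$\omega_2(q)=\Omega(q/b)$ with $\Omega$ nondecreasing on $[1,\infty)$, that
$j_c(a)\ne0$, and that $\varrho\ne1/\sqrt2$.
Then $z$ has exactly eight zeros per period cell, and all of them are
pinwheels.
They lie within $O(\gamma)$ of the center lines, and their signs alternate
along each line.
Their number per area $\Lambda^2$ is}
\begin{equation}
8\varrho\sqrt{1-\varrho^2}+O(\eps). \label{dens}
\end{equation}

By Eq.~(\ref{hat}), the assumption on $\Omega$ holds for two hats with the same
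$k$ and different ranges $\sigma$.
The proof has four steps.
We classify the ground states at $\eps=0$, continue one of them to $\eps>0$,
prove that it beats every competitor, and locate its zeros.
Below, $K$ denotes constants that do not depend on $\eps$, $\gamma$, $\bS$ or
the position.

The quadratic part of $F$ is best written in momentum space.
Let $\ell_j=\pm\sqrt{\omega_j}$, with the minus sign inside the ring.
In (A), replace $\ell_2$ by the positive function
$(1-\lambda\tilde J_2)^{1/2}$.
Each $\ell_j-1$ is a Schwartz function.
Let $L$ act on $z$ by the multiplier $\ell_1$ and on $m$ by $\ell_2$.
From now on we measure $\bS$ in units of $s_T$.
Up to a positive factor and an additive constant, $F=\la e(\bS)\ra$ with
\begin{equation}
e(\bS)=|L\bS|^2+W(|\bS|^2)+\eps\,\bS\cdot B\bS . \label{e}
\end{equation}
Here $B\bS=-(\frac\gamma\eps J_c*\bar z,\ J_2*m)$ in (B), and the second entry
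is $0$ in (A).
Both $L-1$ and $B$ are convolutions with even, symmetric, real $3\times3$
matrix kernels, uniformly bounded in the Schwartz class.

At $T=0$ the term $W$ is absent.
At $T>0$ we have $W(1)=W'(1)=0$ and $W''\ge1/K$.
Indeed, $I'(s)/s=3+\frac95s^2+\cdots$ has a positive derivative in $s^2$,
because the Langevin function is strictly concave, and this derivative diverges
as $s\to1$.

The first two terms of Eq.~(\ref{e}) vanish exactly when $|\bS|=1$ and
$L\bS=0$.
For fields of polynomial growth, $L\bS=0$ means $(\nabla^2+a^2)z=0$ together
with $(\nabla^2+b^2)m=0$ in (B), or with $m=0$ in (A).
In (B), one family of solutions is
\begin{equation}
\bC^\beta=\Big(e^{icy}(\sin bx+i\beta\cos bx),\ \sqrt{1-\beta^2}\,\cos bx\Big),
\qquad-1\le\beta\le1 . \label{family}
\end{equation}
It joins the ice cube $\bC^0$ to the OP plane waves $\bC^{\pm1}$.
Its tangent at $\beta=0$ is $\bV=(ie^{icy}\cos bx,\,0)$.
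In (A) we put $\bC^0=(e^{icy},0)$.

\stm{Lemma 1}
{\em Let $\bS$ be any field on the plane with $|\bS|=1$ and $L\bS=0$.
Up to a rigid motion, $\bS=\bC^0$ in (A), and $\bS=\bC^\beta$ for some $\beta$
in (B).}

\prf
The Fourier transforms of $z$ and $m$ are distributions $\nu$ and $\nu_m$ on
the two rings.
Call their supports $\Sigma$ and $\Pi=-\Pi$.
The transform $\nu^*$ of $\bar z$ has support $-\Sigma$.

The transform of a product is the image of the tensor product under addition
of wave vectors.
On a ring of radius $q_0$, the vectors at angles $\theta\pm\tau$, with
$|\tau|<\pi/2$, add up to the vector of angle $\theta$ and length
$2q_0\cos\tau$.
A smooth function that is even in $\tau$ is a smooth function of
$\tau^2$~\cite{Whitney}.
So every symmetric test function of the pair, supported away from antipodal
pairs, is a smooth function of the sum.
It follows that, away from $\vq=0$, the spectrum of a product is exactly the
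image of the support of the symmetrized tensor product.
In particular, the spectrum of $m^2$ is $\Pi+\Pi$ away from $0$.

Since $|z|^2=1-m^2$, and since $b<a$ or $m=0$, the spectrum of $|z|^2$ avoids a
neighborhood of $|\vq|=2a$.
Hence $\nu(f)\nu^*(f)=0$ for all test functions $f$ on any sufficiently short
arc.
A vector space is not the union of two proper subspaces, so $\nu$ or $\nu^*$
vanishes on that arc.
Thus $\Sigma\cap(-\Sigma)=\emptyset$.
The tensors $\nu\otimes\nu^*$ and $\nu^*\otimes\nu$ then have disjoint
supports, and we obtain
\begin{equation}
(\Sigma-\Sigma)\setminus\{0\}=(\Pi+\Pi)\setminus\{0\}. \label{sets}
\end{equation}
A bounded function with finite spectrum is a trigonometric sum.
If $\Pi$ is empty, $\Sigma$ is one point and $z$ is a plane wave.
This settles (A), and gives $\beta=\pm1$ in (B).

Otherwise $\Sigma$ has diameter $2b<2a$, and each $\vp\in\Pi$ gives a longest
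chord $2\vp$ of $\Sigma$.
If $\Pi$ were infinite, two such chords would differ by an arbitrarily small
rotation of the ring.
Their outer endpoints would then be more than $2b$ apart.
So $\Pi$ is finite.

Suppose that $\Pi$ has more than two points.
Take an edge $[\vp,\vp\,']$ of its convex hull, with outer normal $\vec n$.
On $\Pi+\Pi$, the function $\vec n\cdot\vq$ attains its positive maximum at
exactly three points, namely $2\vp$, $\vp+\vp\,'$ and $2\vp\,'$.
On $\Sigma-\Sigma$ it attains its maximum on $\Sigma_+-\Sigma_-$, where
$\Sigma_\pm$ are the sets of its maximum and minimum points on $\Sigma$.
These two sets lie on distinct parallel lines and have at most two points each.
To give exactly three differences they must be chords of equal length.
Then $\Sigma_-=-\Sigma_+$, contrary to $\Sigma\cap(-\Sigma)=\emptyset$.

Therefore $\Pi=\{\pm\vp\}$, and $\Sigma$ consists of two points differing by
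$2\vp$.
After a rotation they are $(\pm b,c)$.
After a translation in $x$, $m=A_0\cos bx$ with $A_0>0$, and
$z=e^{icy}(A_1\sin bx+A_2\cos bx)$.
The condition $|\bS|=1$ gives $|A_1|=1$, ${\rm Re}\,\bar A_1A_2=0$ and
$|A_2|^2=1-A_0^2$.
A translation in $y$ makes $A_1=1$.
\done

Lemma 1 shows where the right angle comes from.
Normalization forces two OP wave vectors on one ring to differ by twice the OD
wave vector, and their mean is then perpendicular to it.
We also need the linearized statement.
Let $\cM_0$ be the set of images of $\bC^0$ under rigid motions.

\stm{Lemma 2}
{\em Let $\bv=(\zeta,\eta)$ have polynomially growing local $L^2$ norms, and
let $L\bv=0$ and $\bC^0\cdot\bv=0$.
Then $\bv$ is tangent to $\cM_0$ in (A).
In (B) it is a tangent vector plus a real multiple of $\bV$.}

\prf
The field $\bv$ has compact spectrum, so it is analytic and grows at most
polynomially.
In (B) the constraint reads
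$\sin bx\ {\rm Re}(e^{-icy}\zeta)+\eta\cos bx=0$.
So $\eta$ vanishes on the lines $x\in(\pi/b){\mathbb Z}$.
By uniqueness for the Cauchy problem of the Helmholtz equation, $\eta$ is odd
about each of these lines.
Thus $\eta=\sum_{n\ge1}\eta_n(y)\sin nbx$ with $\eta_n''=(n^2-1)b^2\eta_n$.
The growth bound leaves only $n=1$, with $\eta_1$ affine.
Subtracting an infinitesimal translation in $x$ and an infinitesimal rotation,
we may assume $\eta=0$.
In (A), $\eta=0$ from the start.

Now $\zeta=i\psi e^{icy}$ with $\psi$ real.
The Helmholtz equation gives $\partial_y\psi=0$ and
$\partial_x^2\psi+(a^2-c^2)\psi=0$.
In (A) the solutions $1$ and $x$ span the tangent space.
In (B) the solution $\sin bx$ is the translation in $y$, and $\cos bx$ gives
$\bV$.
\done

We now construct $\bC_*$ in the form $\bU(X,Y)$, with $X=b'x$, $Y=c'y$ and a
mirror-symmetric profile $\bU$ that is $2\pi$-periodic in both variables.
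In (A) we take $\bU$ independent of $X$ and with $m=0$.
Let $\bU^0$ be the profile of $\bC^0$.
Write $\bU=\bU^0+\bv$ at $T>0$.
At $T=0$, write $\bU=(\bU^0+\bv)/|\bU^0+\bv|$ with $\bU^0\cdot\bv=0$.
We take $\bv$ in the Sobolev space $H^{10}$ and impose
$\la\bv\cdot\partial_X\bU^0\ra=0$.
We seek a critical point of $F$ with respect to $\bv$ {\em and} the wave
numbers.

At $\eps=0$ the field $\bC^0$ is such a point.
The second-order term of $F$ there is
\begin{equation}
\la|L\bv|^2\ra+\la|\dot L\bU^0|^2\ra+2W''(1)\la(\bU^0\cdot\bv)^2\ra ,
\label{hess}
\end{equation}
where $\dot L$ is the change of the multiplier caused by changing the wave
numbers.
The last term is absent at $T=0$, and there is no cross term because
$L\dot L\bU^0=\dot LL\bU^0=0$.
The middle term vanishes only if $\dot b'=0$ and $b\dot b'+c\dot c'=0$ in (B),
or if $\dot c'=0$ in (A).
The fields $\partial_Y\bU^0$ and $\bV$ are odd under the mirror, and an
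infinitesimal rotation is not periodic.
By Lemma 2, the form (\ref{hess}) therefore has no kernel in our class.
The corresponding operator is an invertible operator plus a compact one, so it
is invertible.

The implicit function theorem now gives a locally unique critical point.
It depends smoothly on $(\lambda,\gamma)$ near $(1,0)$ in (B), and on $\gamma$
near $0$ in (A).
Translation invariance removes the side condition on $\bv$.
The gradient of $F$ at a symmetric field has the same symmetries, so it
vanishes altogether.
Thus every $\bC\in\cM$ satisfies
\begin{equation}
L^2\bC+\eps B\bC+\mu\bC=0,\qquad L\bC=O(\eps),\quad\mu=O(\eps)
\quad\text{in }C^2 . \label{EL}
\end{equation}
Here $\mu=W'(|\bC|^2)$ at $T>0$, and $\mu$ is a Lagrange multiplier at $T=0$.

The state is also free of stress: for every real $2\times2$ matrix $A$,
\begin{equation}
\frac{d}{dt}\Big|_{t=0}F\big[\bC\big((1+tA)\,\cdot\,\big)\big]=0 .
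\label{stress}
\end{equation}
It suffices to check this for $\bC_*$.
For diagonal $A$ it holds by construction.
For off-diagonal $A$ it holds because the mirror changes $A$ into $-A$.

In (B) with $\gamma=0$, the energy is invariant under spatial isometries and
orthogonal maps of $z$ separately.
We can then repeat the construction among the profiles $(f_1(X)e^{iY},f_2(X))$
with $f_1$ odd, $f_2$ even, and both real and $\pi$-antiperiodic.
These are the fixed points of a group of such symmetries and $m\mapsto-m$.
Local uniqueness shows that we obtain the same solution.
The symmetries force the zeros stated in (ii), and closeness to $\bU^0$ in
$C^1$ excludes any others.
This proves the descriptions (i)--(iii) of $\bC_*$.

The main task is to prove Eq.~(\ref{main}).
A competitor may drift slowly in phase and direction and may contain defects,
so we compare it with a different member of $\cM$ at each point.
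Choose a positive radial Schwartz function $\chi$ of integral one whose
spectrum lies in $|\vq|<\frac12\min(b,c)$.
Let $w$ be $\chi*(1+|\vr|)^{-12}$, normalized to integral one.
Then $w$ is comparable to $(1+|\vr|)^{-12}$.
If $f$ has the periods of a member of $\cM$ or $\cM_0$, its Fourier series
gives
\begin{equation}
\chi*f=w*f=\la f\ra,\qquad(\vr\chi)*f=(\vr w)*f=0 . \label{avg}
\end{equation}
Define the Hilbert norms and the local distance
\begin{equation}
\|\bv\|_\vr^2=(w*|\bv|^2)(\vr),\qquad
d(\vr)=\min_{\bC\in\cM}\|\bS-\bC\|_\vr .
\end{equation}
We have $\|\bv\|_{\vr\,'}\le K(1+|\vr-\vr\,'|)^6\|\bv\|_\vr$.
Let $\bC_\vr$ be a minimizer, chosen measurably and compatibly with the periods
of $\bS$.

Parametrize $\cM$ by the angle of rotation about $\vr$ and by the phases
$(X,Y)$ at $\vr$, or only $Y$ in (A).
At $\eps=0$ this is an injective immersion of a torus, because the spectrum of
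$z$ determines the angle and the Fourier coefficients determine the phases.
As $\eps\to0$ the parametrization converges in $C^2$ for the norm
$\|\cdot\|_\vr$.
So $\cM$ is a compact embedded $C^2$ manifold, uniformly in $\vr$ and in small
$\eps$.
In particular, $\|\bC-\bC'\|_\vr$ is comparable to the distance between the
parameters, and the part of $\bC'-\bC$ normal to $\cM$ at $\bC$ has norm at
most $K\|\bC'-\bC\|_\vr^2$.
We record two consequences.

First, in (B), Eq.~(\ref{avg}) and $\la\sin bx\cos bx\ra=0$ show that $\bV$ and
$\bC^\beta-\bC^0$ are normal to $\cM_0$ at $\bC^0$ in {\em every} norm
$\|\cdot\|_\vr$.
Hence there is $\beta_0>0$ such that, for $|\beta|\le\beta_0$ and every $\vr$,
the unique point of $\cM_0$ nearest to $\bC^\beta$ is $\bC^0$.
In (A) we put $\beta_0=1$.

Second, let $d^*=(1+|\vr|)^{-3}*d$.
Then
\begin{equation}
\|\bS-\bC_\vr\|_{\vr\,'}\le K(1+|\vr-\vr\,'|)^4\,d^*(\vr),\qquad
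\la d^{*2}\ra\le K\la d^2\ra . \label{chain}
\end{equation}
The second bound is Young's inequality.
For the first, walk along the segment from $\vr$ to $\vr\,'$ through points
$\vr_i$ at unit spacing, with a shorter last step.
The parameters of $\bC_{\vr_i}$ and $\bC_{\vr_{i+1}}$ at $\vr_i$ differ by at
most $Kd(\vr_i)$.
So their distance in $\|\cdot\|_{\vr\,'}$ is at most
$K(1+|\vr-\vr\,'|)d(\vr_i)$.
Finally, $\sum_id(\vr_i)\le K(1+|\vr-\vr\,'|)^3d^*(\vr)$, since $d$ varies by a
bounded factor on unit discs.

When $e(\bS)$ is expanded about $\bC$, the linear term is a divergence.
The next lemma shows that the corresponding flux can be made independent of
$\bC$ to first order.
The flux is a version of the Irving--Kirkwood--Hardy stress~\cite{IK}.
Null Lagrangians play a related role for point charges in Ref.~\cite{Muratov}.
Write $F_*=F[\bC_*]$ and $\bv=\bS-\bC$, and set
\begin{equation}
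D_\bC=W(|\bS|^2)-W(|\bC|^2)-\mu\,(|\bS|^2-|\bC|^2)\ \ge\
(|\bS|^2-|\bC|^2)^2/K . \label{D}
\end{equation}
At $T=0$ both sides are zero.
We may assume that $F[\bS]$ is finite.

\stm{Lemma 3}
{\em For each $\bC\in\cM$ there is a vector field $\vec\Psi_\bC$, depending on
$(\bS,\bC)$ covariantly under translations, such that
\begin{equation}
\chi*e(\bS)-F_*=\nabla\cdot\vec\Psi_\bC+
\chi*\big(|L\bv|^2+D_\bC+\eps\,\bv\cdot B\bv+\mu|\bv|^2\big). \label{id}
\end{equation}
It satisfies $|\vec\Psi_\bC|\le K_0\eps$ with a constant $K_0$, and for all
$\bC,\bC'\in\cM$,}
\begin{equation}
|\vec\Psi_\bC-\vec\Psi_{\bC'}|(\vr)\le K\eps\,\|\bC-\bC'\|_\vr
\big(\|\bS-\bC\|_\vr+\|\bC-\bC'\|_\vr\big). \label{cons}
\end{equation}

\prf
Since $|\bS|^2-|\bC|^2=2\bC\cdot\bv+|\bv|^2$, the difference $e(\bS)-e(\bC)$
equals the bracket in Eq.~(\ref{id}) plus the linear term
$$
2L\bC\cdot L\bv+\eps\,\bC\cdot B\bv+\eps\,B\bC\cdot\bv+2\mu\,\bC\cdot\bv .
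$$
Let ${\sf l}$ and ${\sf b}$ be the kernels of $L-1$ and $B$, and put
$\bG_\bC(\vr,\vs)=2{\sf l}(\vs)\,L\bC(\vr)+\eps\,{\sf b}(\vs)\,\bC(\vr)$.
By Eq.~(\ref{EL}), the linear term equals
$$
\int\big[\bG_\bC(\vr,\vs)\cdot\bv(\vr+\vs)
-\bG_\bC(\vr-\vs,\vs)\cdot\bv(\vr)\big]\,d\vs .
$$
Its convolution with $\chi$ is therefore the divergence of
\begin{equation}
\vec\Phi_\bC[\bv](\vr)=\int_0^1\!dt\iint\vs\ \chi(\vr-\vr\,'-t\vs)\
\bG_\bC(\vr\,',\vs)\cdot\bv(\vr\,'+\vs)\ d\vr\,'d\vs . \label{flux}
\end{equation}
Also $\chi*e(\bC)=F_*$ by Eq.~(\ref{avg}).
So Eq.~(\ref{id}) holds for $\vec\Psi_\bC=\vec\Phi_\bC[\bS-\bC]+\vp_\bC$, with
any constant vector $\vp_\bC$.

The kernel $\bG_\bC$ is $O(\eps)$ and decays rapidly in $\vs$.
The same is true of its derivatives with respect to the parameters of $\bC$ at
$\vr$, up to a factor $1+|\vr-\vr\,'|$.
Hence the linear map $\bv\mapsto\vec\Phi_\bC[\bv](\vr)$ and its parameter
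derivatives have norm at most $K\eps$ with respect to $\|\cdot\|_\vr$.

We next evaluate $\vec\Phi_\bC$ on tangent vectors of $\cM$.
If $\bv$ has the periods of $\bC$, then by Eq.~(\ref{avg})
\begin{equation}
\vec\Phi_\bC[\bv]=\int\vs\ \big\la\bG_\bC(\cdot,\vs)\cdot\bv(\cdot+\vs)
\big\ra\,d\vs\quad\text{is constant.} \label{const}
\end{equation}
The derivative in Eq.~(\ref{stress}) equals
$\int\la\bG_\bC(\cdot,\vs)\cdot(A\vs\cdot\nabla)\bC(\cdot+\vs)\ra\,d\vs$.
Since it vanishes for all $A$, we get
$\vec\Phi_\bC[\partial_x\bC]=\vec\Phi_\bC[\partial_y\bC]=0$.

The infinitesimal rotation of $\bC$ is a periodic field minus
$(x\partial_y-y\partial_x)\bC$.
Insert it in Eq.~(\ref{flux}) and split the linear factor according to
$$
\vr\,'+\vs=\vr-(\vr-\vr\,'-t\vs)+(1-t)\vs .
$$
The first piece contributes zero, by the result for translations.
The others contribute constants, by Eq.~(\ref{avg}).
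So the flux of the rotation is a constant vector $\vec u_\bC=O(\eps)$, and it
does not depend on the center of rotation.
Consequently $\vec u_\bC$ is unchanged when $\bC$ is translated, and it turns
with $\bC$ under rotations.

Choose $\vp_\bC=R_{-\pi/2}\vec u_\bC$.
Along any path $\bC_t$ in $\cM$ we then have
$\frac d{dt}\vp_{\bC_t}=\vec\Phi_{\bC_t}[\dot\bC_t]$, and hence
$$
\frac d{dt}\vec\Psi_{\bC_t}
=\Big(\frac d{dt}\vec\Phi_{\bC_t}\Big)[\bS-\bC_t].
$$
Integration along a path of length at most $K\|\bC-\bC'\|_\vr$ gives
Eq.~(\ref{cons}).
The bound on $\vec\Psi_\bC$ holds because $\bS$ is bounded.
\done

We use these fluxes to redistribute the energy.
Put $\vec\Psi(\vr)=\vec\Psi_{\bC_\vr}(\vr)$, which has the periods of $\bS$.
Fix a smooth, compactly supported $\varphi\ge0$ of integral one, so widely
spread that $K_0\int|\nabla\varphi|\le\beta_0^2/4$.
Let $\theta=\varphi*\chi>0$ and
\begin{equation}
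\cE=\theta*e(\bS)-F_*-\nabla\cdot(\varphi*\vec\Psi),\qquad\text{so that}
\quad\la\cE\ra=F[\bS]-F_* . \label{E1}
\end{equation}
At a given point $\vr$, apply Eq.~(\ref{id}) with the fixed field
$\bC=\bC_\vr$:
\begin{equation}
\cE=\theta*\big(|L\bv|^2+D_\bC\big)
+\theta*\big(\eps\,\bv\cdot B\bv+\mu|\bv|^2\big)
+\nabla\cdot\big(\varphi*(\vec\Psi_\bC-\vec\Psi)\big). \label{E2}
\end{equation}
For $\vr-\vr\,'$ in the support of $\varphi$ we have
$\|\bC-\bC_{\vr\,'}\|_{\vr\,'}\le2\|\bv\|_{\vr\,'}\le Kd(\vr)$.
By Eqs.~(\ref{EL}) and (\ref{cons}), there is therefore a constant $K_1$ with
\begin{equation}
\cE(\vr)\ \ge\ \theta*\big(|L\bv|^2+D_\bC\big)(\vr)-K_1\eps\,d(\vr)^2 .
\label{rough}
\end{equation}
At points where $d$ is not much smaller than in the surroundings, $\cE$ is in
fact positive.

\stm{Lemma 4}
{\em For each $N$ the following holds when $\eps$ is small enough, uniformly in
$\bS$ and $\gamma$.
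If $d^*(\vr)\le Nd(\vr)$, then $\cE(\vr)\ge\eps\,d(\vr)^2/5$.}

\prf
Suppose that this fails at $\vr=0$ along a sequence with $\eps\to0$.
Write $d=d(0)$, $\bC=\bC_{\vr=0}$ and $\hat\bv=(\bS-\bC)/d$.
Here $d>0$ by Eq.~(\ref{rough}).
Pass to a subsequence along which $d$, $\gamma/\eps$ and the parameters of
$\bC$ converge.
By Eq.~(\ref{EL}), we may also assume that the profiles of $\mu/\eps$ and
$L\bC/\eps$ converge uniformly.
Denote the limits of $B$ and $\mu/\eps$ by $B_\infty$ and $\mu_\infty$.

By Eqs.~(\ref{D}) and (\ref{rough}),
\begin{equation}
L\hat\bv\to0\quad\text{and}\quad(|\bS|^2-|\bC|^2)/d\to0
\quad\text{locally in }L^2 . \label{lim}
\end{equation}
By Eq.~(\ref{chain}), the $L^2$ norm of $\hat\bv$ on the unit disc about $\vr$
is at most $KN(1+|\vr|)^4$.
The fields $(L-1)\hat\bv$ are thus locally bounded in $C^1$.
Hence $\hat\bv=L\hat\bv-(L-1)\hat\bv$ converges locally in $L^2$ along a
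further subsequence.
The growth bound makes the tails uniformly small for the weight $w$.
So the convergence holds in every norm $\|\cdot\|_\vr$, and the limit satisfies
$\|\hat\bv_\infty\|_0=1$ and $L\hat\bv_\infty=0$.

{\em Case 1: $d\to0$.}
Let $g\bC^0$ be the limit of $\bC$, where $g$ is a rigid motion.
Since $(|\bS|^2-|\bC|^2)/d=2\bC\cdot\hat\bv+d|\hat\bv|^2$, we get
$g\bC^0\cdot\hat\bv_\infty=0$.
Moreover $\hat\bv$ is normal to $\cM$, because $\bC$ is a nearest point.
In (A) this contradicts Lemma 2.
In (B), Lemma 2 and $\|\bV\|_\vr^2=1/2$ give
$\hat\bv_\infty=\pm\sqrt2\,g\bV$.

This field is normal to $\cM_0$ in every norm $\|\cdot\|_\vr$.
Fix $\vr$ and let $\Delta=\|\bC_\vr-\bC\|_\vr$.
The minimizing property of $\bC_\vr$ gives
$$
\Delta^2\le2(\bS-\bC,\ \bC_\vr-\bC)_\vr\le o(d)\,\Delta+Kd\,\Delta^2 ,
$$
so $\Delta=o(d)$.
By Eq.~(\ref{cons}) and dominated convergence, the last term of Eq.~(\ref{E2})
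is $o(\eps d^2)$.
The first term is nonnegative.
Using Eq.~(\ref{avg}) for the second, we obtain, in the frame of $\bC^0$,
$$
\liminf\frac{\cE(0)}{\eps d^2}\ \ge\
2\la\bV\cdot B_\infty\bV\ra+2\la\mu_\infty\cos^2X\ra .
$$
The first mean vanishes, since $\bV$ has no $m$ component and the collinear
term carries the factor $e^{-2iY}$.
For the second, multiply the $m$ component of Eq.~(\ref{EL}) by $\cos X$ and
average:
$$
\la\mu\,m\cos X\ra=\big[\eps\tilde J_2(b')-\omega_2(b')\big]\la m\cos X\ra .
$$
Since $\omega_2(b')=O(\eps^2)$, this gives $\la\mu_\infty\cos^2X\ra=1/2$.
The lower limit is thus at least $1$, a contradiction.

{\em Case 2: $d\to d_\infty>0$.}
Now $\bS$ converges to a field $\bS_\infty$ at distance $d_\infty$ from
$\cM_0$.
By Eq.~(\ref{lim}), $|\bS_\infty|=1$ and $L\bS_\infty=0$.
In (A) this contradicts Lemma 1.
In (B), $\bS_\infty=g\bC^\beta$ for a rigid motion $g$, and
$d_\infty^2\le\la|\bC^\beta-\bC^0|^2\ra\le\beta^2$.

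The collinear term has mean zero on $\bC^\beta$, so
$\la\bC^\beta\cdot B_\infty\bC^\beta\ra=-(1-\beta^2)/2$.
Likewise $F_*/\eps\to-1/2$.
Dropping the first two terms of Eq.~(\ref{e}) and using Eq.~(\ref{avg}), we
find
$$
\liminf\ \eps^{-1}\big[\theta*e(\bS)(0)-F_*\big]\ \ge\ \beta^2/2 .
$$
If $|\beta|>\beta_0$, the flux term in Eq.~(\ref{E1}) is at most
$\eps\beta^2/4$ in modulus, by the choice of $\varphi$.

If $|\beta|\le\beta_0$, uniqueness of the nearest point gives
$\bC_\vr\to g\bC^0$ for every $\vr$.
By Eq.~(\ref{cons}), $(\vec\Psi-\vec\Psi_\bC)/\eps\to0$ pointwise and
boundedly.
Furthermore, $\vec\Phi_\bC[\bS-\bC]/\eps$ converges to the integral
(\ref{flux}) formed with $\lim\bG_\bC/\eps$ and with $g\bC^\beta-g\bC^0$.
Both have the periods of $g\bC^0$, so this integral is constant, as in
Eq.~(\ref{const}).
The flux term in Eq.~(\ref{E1}) is then $o(\eps)$.

In both cases $\liminf\cE(0)/\eps\ge\beta^2/4\ge d_\infty^2/4$, again a
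contradiction.
\done

By Eq.~(\ref{chain}), the points where $d^*>Nd$ contribute at most
$KN^{-2}\la d^2\ra$ to $\la d^2\ra$.
We use Eq.~(\ref{rough}) at these points and Lemma 4 at all others:
\begin{equation}
F[\bS]-F_*=\la\cE\ra\ \ge\
\eps\Big[\frac15-\Big(K_1+\frac15\Big)\frac K{N^2}\Big]\la d^2\ra .
\end{equation}
Choose $N$ so that the bracket exceeds $1/6$, and then choose $\eps_0$.
Since $w$ is bounded below on the unit disc, Eq.~(\ref{main}) follows.
If $F[\bS]=F_*$, then $d$ vanishes somewhere, and $w>0$ gives $\bS\in\cM$.

It remains to prove (iv).
Let $\bv=(\zeta,\eta)$ and $\mu_1$ be the derivatives of $\bU$ and $\mu$ with
respect to $\gamma$ at $(\lambda,\gamma)=(1,0)$.
Changes of $b',c'$ do not enter at this order, because $\omega_j$ has a double
zero on its ring.
Equation~(\ref{EL}) gives
\begin{equation}
L^2\bv+\mu_1\bU^0=\big(j_c(a)\sin(X+\vartheta)\,e^{-iY},\ 0\big),\qquad
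\bU^0\cdot\bv=\kappa\mu_1 . \label{resp}
\end{equation}
Here $e^{i\vartheta}=(b-ic)^4/a^4$, while $\kappa=1/(2W''(1))$ at $T>0$ and
$\kappa=0$ at $T=0$.
Note that $\sin\vartheta=4bc(c^2-b^2)/a^4$ is nonzero, since
$\varrho\ne1/\sqrt2$.

A solution of the homogeneous system has
$\la|L\bv|^2+\kappa\mu_1^2\ra=0$, so it vanishes in our symmetry class by
Lemma 2.
The solution of Eq.~(\ref{resp}) is thus unique and inherits the symmetries of
the source.
In particular $\bv(X+\pi,Y)=-\bv(X,Y)$.
For the unknowns $(e^{-iY}\zeta,\eta,\mu_1)$ the system commutes with
translations in $Y$, so they contain only the harmonics $e^{\pm2iY}$.
The part of the source proportional to $\sin X$ produces a $\zeta$ that is odd
in $X$, and this vanishes on the center lines.

We therefore take the source $(\cos X\,e^{-iY},0)$.
The solution has the form
$$
\zeta=P(X)e^{3iY}+M(X)e^{-iY},\qquad\eta=-E(X)\cos2Y,\qquad
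\mu_1=4Q(X)\cos2Y .
$$
The real functions $P,M$ are series in $\cos(2n+1)X$, and $E$ is a series in
$\sin(2n+1)X$, with coefficients $P_n,M_n,E_n$ for $n\ge0$.
Also $Q=\sum_{n\ge1}Q_n\sin2nX$, and we set $Q_0=0$.
With $j=2n+1$, put
$$
\omega_n^+=\omega_1(|(jb,3c)|),\qquad\omega_n^-=\omega_1(|(jb,c)|),\qquad
\omega_n^0=\omega_2(|(jb,2c)|).
$$
The system (\ref{resp}) becomes
\begin{gather}
\omega_n^+P_n=Q_n-Q_{n+1},\qquad
\omega_n^-M_n=Q_n-Q_{n+1}+\delta_{n0},\qquad
\omega_n^0E_n=2(Q_n+Q_{n+1}), \label{coef}\\
(P+M)\sin X-E\cos X=4\kappa Q . \label{constr}
\end{gather}
Since $\omega_0^-=0$, we have $Q_1=1$.
All the other $\omega$'s are positive.

For $n\ge1$ let $A_n=1/\omega_n^++1/\omega_n^-$ and $A_n'=2/\omega_n^0$.
For $n\ge2$, the coefficient of $\sin2nX$ in Eq.~(\ref{constr}) gives
\begin{equation}
(A_{n-1}+A_n+A_{n-1}'+A_n'+8\kappa)\,Q_n
=(A_{n-1}-A_{n-1}')\,Q_{n-1}+(A_n-A_n')\,Q_{n+1} . \label{rec}
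\end{equation}
For $j\ge3$,
$$
1<|(jb,c)|/a<|(jb,3c)|/a\le j<|(jb,2c)|/b .
$$
The monotonicity of $\Omega$ therefore gives $A_n\ge A_n'>0$.
The coefficients on the right of Eq.~(\ref{rec}) are nonnegative, and their sum
is smaller than the coefficient on the left.
So $Q_n$ cannot have a negative minimum.
Since $Q_n\to0$, all $Q_n$ are nonnegative.

By Eq.~(\ref{coef}), $E_n\ge0$ and $E_0>0$.
Summation by parts, and differentiation of Eq.~(\ref{constr}) at $X=0$, now
give
$$
P(0)=-\sum_{n\ge1}Q_n\Big(\frac1{\omega_{n-1}^+}-\frac1{\omega_n^+}\Big)\le0,
\qquad P(0)+M(0)=E'(0)+4\kappa Q'(0)>0 .
$$
Hence $P(0)-M(0)<0$.
For the full source in Eq.~(\ref{resp}) we conclude that
${\rm Im}(e^{-iY}\zeta)=\psi(X)\sin2Y$, where
$$
\psi(0)=-\psi(\pi)=j_c(a)\sin\vartheta\,\big[P(0)-M(0)\big]\ne0 .
$$

By (ii), ${\rm Im}(e^{-iY}z)$ vanishes identically when $\gamma=0$.
Smooth dependence on $(\lambda,\gamma)$ therefore gives, as $\eps\to0$ with
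$0<|\gamma|\le\eps$,
\begin{equation}
\big({\rm Re}(e^{-iY}z),\ \gamma^{-1}{\rm Im}(e^{-iY}z)\big)\ \longrightarrow\
\big(\sin X,\ \psi(X)\sin2Y\big)\quad\text{in }C^1 .
\end{equation}
The limit has exactly eight zeros per cell, at $X\in\pi{\mathbb Z}$ and
$Y\in\frac\pi2{\mathbb Z}$.
Its Jacobian there is $2\psi(0)\cos2Y\ne0$.
So $z$ has exactly eight zeros, they are nondegenerate, and their signs
alternate in $Y$.
They lie within $O(\gamma)$ of the center lines, because
${\rm Re}(e^{-iY}z)=f_1(X)+O(\gamma)$.
A cell has area $4\pi^2/(b'c')$, so there are $8b'c'/a^2$ pinwheels per area
$\Lambda^2$.
This is Eq.~(\ref{dens}), and the proof of the Theorem is complete.
\done

The inequality (\ref{main}) also controls systems whose size does not fit the
pattern.
Fix all parameters and consider a periodic square of large side $R$.
A periodically repeated piece of $\bC_*$ has $F=F_*+O(1/R)$, so any minimizer
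on the square has $\la d^2\ra=O(1/R)$.
A minimizer is aligned with its local field
$\bh=(J_1*z+\gamma J_c*\bar z,\ \lambda J_2*m)$, and is a smooth function of
$\bh$ wherever $\bh\ne0$.
The members of $\cM$ obey the same relation, with $\bh$ bounded away from zero.
A small value of $d(\vr)$ thus implies $C^1$ closeness to $\bC_\vr$ near $\vr$.
Outside an area $O(R)$, the minimizer therefore has locally the same bands and
pinwheels as the states in (i) and (iv).
Moreover, any dynamics that lowers $F$ keeps $\la d^2\ra$ below a constant
times the initial excess of $F$, at all times.

These results support the proposal of Ref.~\cite{Cho} that normalization
coordinates the two maps, and they identify what else is involved.
The right angle in Eq.~(\ref{ice}) rests on the mismatch of wavelengths, since
the OP gradient along the bands is set by $c=\sqrt{a^2-b^2}$.
For $b>a$, the spectrum of a nonzero $m^2$ would reach beyond that of $|z|^2$,
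so at $\lambda=1$, $\gamma=0$ no ground state has any OD.
For $b<a$, strong OD uses up the whole spin length at the band centers.
This is why a collinear interaction of any small strength can create pinwheels
there, and why their density (\ref{dens}) does not depend on that strength to
leading order.
At $\varrho=4/5$, roughly the macaque value~\cite{Obermayer}, the leading term
is $3.84$.

The Theorem has definite limits.
The range $\eps_0$ comes from a compactness argument and is not explicit.
Strong easy-axis anisotropy is not treated, nor is the case $\lambda>1$ with
$b\ge a$.
The statements at $T>0$ concern the mean-field free energy and say nothing
about a Kosterlitz--Thouless transition.
Finally, our pinwheels are periodically arranged and strongly elongated for
small $\gamma$, whereas observed maps are aperiodic, with densities near $\pi$
in several species~\cite{Kaschube}.
Following the pinwheel rows to stronger coupling is the natural next problem,
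both for the cortex and for frustrated easy-axis magnets.

\end{document}
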